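# A Short Proof of the Achievability Theorem for a DMC with Pre-Processing and Mismatched Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the main achievability theorem of Solel and Somekh-Baruch. The theorem bounds from below the capacity and the reliability function of a finite-alphabet memoryless channel whose output is processed symbolwise and then decoded with a fixed, real-valued additive metric. We condition a random code on the error event and consider the mean empirical distribution of the transmitted, received and competing words. Jensen's inequality bounds the error probability in terms of this single distribution, and both bounds follow. The proof uses no type counting, Chernoff parameters or Lagrange duality. We also show that deterministic pre-processing maximizes the bound on the exponent, as was known for the bound on the rate.

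## I. Introduction

A receiver is often tied to a decoding metric that does not fit its channel. The basic achievable rate in this situation is the LM rate of Hui [2] and of Csiszár and Körner [3], and the corresponding error exponent also goes back to [3] (see [4] for a survey). Solel and Somekh-Baruch [1] allow the receiver to transform each output symbol of a discrete memoryless channel (DMC) before the decoder sees it. Their main achievability theorem [1, Theorem 2] states that the LM rate and exponent, optimized over this transformation, are achievable. They derive it by applying [2]–[4] to the cascade of the channel and the transformation, so the work lies in the cited coding theorems.

There are two standard ways to prove those theorems. One uses the method of types [3], [4, Sections 2.6 and 7.2]. The other derives a dual expression [5], [6], which Lagrange duality converts to the form stated in [1]. For the matched case, a short proof that capacity is achievable appears in [7]. A more recent paper [8] treats general metrics through one-shot bounds, expressed by the distribution of the pairwise error probability.

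In this paper we prove the whole theorem without citing any coding theorem or large-deviation estimate. Conditioning on an error event of probability $p$ multiplies probabilities by at most $1/p$. Selecting a competing codeword multiplies them by at most the number of competitors. A one-line inequality turns these two facts into the two branches of the exponent.

The tools are known. The inequality is a form of one due to Csiszár [9], and Marton [10] makes related use of the divergence cost of conditioning. Gu and Effros [11] and Tyagi and Watanabe [12] prove strong converses by conditioning on *correct* decoding, and theirs is the closest method to ours. The logarithmic cost of selecting one of several random objects is familiar (see e.g. [13]), as is the restriction of i.i.d. codewords to a typical set [5], [6]. Our contribution is to combine these tools on the *error* event of a random code. We have not found this derivation in the literature.

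## II. General Problem Formulation

Let $W$ be a DMC from a finite set $\mathcal X$ to a finite set $\mathcal Y$, and let $q:\mathcal X\times\mathcal Y\to\mathbb R$ be a metric. A codebook $\mathcal C_n=(\mathbf x_1,\dots,\mathbf x_M)$ assigns a word of $\mathcal X^n$ to each of $|\mathcal C_n|=M$ equiprobable messages. The receiver acts in two stages:

(a) A possibly stochastic pre-processing function, described by a conditional distribution $P_{Z|Y}$ from $\mathcal Y$ to $\mathcal Y$, is applied independently to each channel output. This gives $\mathbf z\in\mathcal Y^n$.

(b) The decoder selects the message whose codeword maximizes
$$q(\mathbf x,\mathbf z)\triangleq\frac1n\sum_{i=1}^n q(x_i,z_i).$$

Ties count as errors, and $P_e(\mathcal C_n)$ denotes the average error probability. The following notions are those of [1].

**Definition 1.** A rate $R>0$ is achievable with pre-processing if $P_e(\mathcal C_n)$, minimized over $P_{Z|Y}$, tends to zero for some codebooks with $|\mathcal C_n|>e^{nR}$. The capacity $C_q^{pre}(W)$ is the supremum of these rates, or zero if there are none.

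**Definition 2.** An exponent $E$ is achievable at rate $R$ with $P_{Z|Y}$ if, for every $\delta>0$, some codebooks with $|\mathcal C_n|\ge e^{n(R-\delta)}$ satisfy $\limsup_n-\frac1n\log P_e(\mathcal C_n)\ge E$. The reliability function $E_q^{pre}(R,W)$ is the supremum of these exponents over all $P_{Z|Y}$.

Logarithms are natural, $|t|_+=\max\{0,t\}$, and $\|\cdot\|$ is the Euclidean norm. We write $Q^n$ for the $n$-fold product of a distribution $Q$, and $\hat P_{\mathbf a}$ for the empirical distribution of a word $\mathbf a$.

## III. Achievable Rates and Error Exponents

This section states the theorem, proves it with the help of one lemma, and compares the proof with earlier ones.

### A. Main Achievability Theorem

Given $P_X$ and $P_{Z|Y}$, denote
$$P_{XZ}(x,z)\triangleq P_X(x)\sum_{y}W(y|x)P_{Z|Y}(z|y).\tag{1}$$
Let $\mathcal V$ be the set of distributions $V$ of a triple $(X,Z,X')$ on $\mathcal X\times\mathcal Y\times\mathcal X$ such that
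$$V_X=V_{X'}=P_X,\qquad \mathbb E_V\,q(X',Z)\ge\mathbb E_V\,q(X,Z).\tag{2}$$
For $R\ge0$, further denote
$$F(V)\triangleq D(V_{XZ}\|P_{XZ})+|I_V(X';Z)-R|_+,\tag{3}$$
$$E_{LM}(R,P_{XZ})\triangleq\min_{V\in\mathcal V}F(V),\tag{4}$$
$$R_{LM}(P_{XZ})\triangleq\min_{V\in\mathcal V:\;V_{XZ}=P_{XZ}}I_V(X';Z).\tag{5}$$
Both minima are finite, as one sees by taking $V_{XZ}=P_{XZ}$ and $X'=X$. They are attained because the sets are compact and the objectives are lower semicontinuous. Since $F(V)=0$ means that $V_{XZ}=P_{XZ}$ and $I_V(X';Z)\le R$, we have
$$E_{LM}(R,P_{XZ})=0\iff R\ge R_{LM}(P_{XZ}).\tag{6}$$

Let $R^{pre}_{LM,q}(W)$ and $E^{pre}_{LM,q}(R,W)$ be the suprema of (5) and (4), respectively, over $P_X$ and $P_{Z|Y}$. These are the quantities in [1, (9)–(11)], where the exponent is written in terms of the pair $V_{XZ},V_{X'Z}$. Minimizing over such pairs is the same as minimizing over $V$, because two distributions with a common $Z$-marginal are the marginals of $V_{XZ}V_{X'|Z}$.

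**Theorem 1** ([1, Theorem 2]). *For every DMC $W$ with finite alphabets, every real-valued metric $q$ and every $R\ge0$,*
$$C_q^{pre}(W)\ge R^{pre}_{LM,q}(W),\tag{7}$$
$$E_q^{pre}(R,W)\ge E^{pre}_{LM,q}(R,W).\tag{8}$$

### B. Proof by Conditioning on the Error Event

**Lemma 1** (cf. [9]). *Let $Q$ be a distribution on a finite set $\mathcal A$. Let $\mathbf A$ be a random word in $\mathcal A^n$ with $\Pr(\mathbf A=\mathbf a)\le c\,Q^n(\mathbf a)$ for all $\mathbf a$. Then its mean empirical distribution $\bar Q=\mathbb E\hat P_{\mathbf A}$ satisfies $nD(\bar Q\|Q)\le\log c$.*

*Proof.* Both $Q^n$ and $\bar Q^n$ are positive on the support of $\mathbf A$. By the definition of $\bar Q$ and Jensen's inequality,
$$nD(\bar Q\|Q)=\mathbb E\log\frac{\bar Q^n(\mathbf A)}{Q^n(\mathbf A)}\le\log\mathbb E\frac{\bar Q^n(\mathbf A)}{Q^n(\mathbf A)}\le\log\sum_{\mathbf a}c\,\bar Q^n(\mathbf a)=\log c.\qquad\blacksquare$$

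*Proof of Theorem 1.* Fix $P_X$, $P_{Z|Y}$ and $R\ge0$.

*1) The code.* Under $P_X^n$ we have $\mathbb E\|\hat P_{\mathbf X}-P_X\|^2=\frac1n\sum_xP_X(x)(1-P_X(x))\le\frac1n$. By Markov's inequality, the set
$$S_n=\{\mathbf x:\|\hat P_{\mathbf x}-P_X\|^2\le2/n\}$$
has probability at least $1/2$. Draw $M=\lfloor e^{nR}\rfloor+1$ codewords $\mathbf X_1,\dots,\mathbf X_M$ independently from $P_X^n(\cdot\,|S_n)$, which is pointwise at most $2P_X^n$.

Transmit $\mathbf X_1$, and let $\mathbf Z$ be the pre-processed output. Let $\mathcal E$ be the event that $q(\mathbf X_j,\mathbf Z)\ge q(\mathbf X_1,\mathbf Z)$ for some $j\ne1$. Its probability $p_n$ is positive, since $\mathbf X_2$ can equal $\mathbf X_1$. By symmetry $p_n$ is the mean of $P_e$ over the codebooks, so some codebook has $P_e(\mathcal C_n)\le p_n$.

*2) Conditioning.* On $\mathcal E$, let $\mathbf X'=\mathbf X_j$ for the least such $j$. For all $\mathbf x,\mathbf z,\mathbf x'$,
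$$\Pr(\mathbf X_1=\mathbf x,\mathbf Z=\mathbf z\mid\mathcal E)\le\frac2{p_n}P_{XZ}^n(\mathbf x,\mathbf z),\tag{9}$$
and, since each $\mathbf X_j$ with $j\neq1$ is independent of $(\mathbf X_1,\mathbf Z)$ before conditioning,
$$\begin{aligned}\Pr(\mathbf X_1=\mathbf x,\mathbf Z=\mathbf z,\mathbf X'=\mathbf x'\mid\mathcal E)&\le\frac1{p_n}\sum_{j=2}^M\Pr(\mathbf X_1=\mathbf x,\mathbf Z=\mathbf z,\mathbf X_j=\mathbf x')\\&\le\frac{4e^{nR}}{p_n}P_{XZ}^n(\mathbf x,\mathbf z)P_X^n(\mathbf x').\end{aligned}\tag{10}$$
Put $V_n=\mathbb E[\hat P_{(\mathbf X_1,\mathbf Z,\mathbf X')}\mid\mathcal E]$ and $t_n=\frac1n\log\frac4{p_n}$. Lemma 1, applied to (9) and to (10), gives
$$D(V_{n,XZ}\|P_{XZ})\le t_n,\qquad D(V_n\|P_{XZ}\times P_X)\le t_n+R.$$
By the chain rule,
$$\begin{aligned}D(V_n\|P_{XZ}\times P_X)&=D(V_{n,XZ}\|P_{XZ})+I_{V_n}(X';X,Z)+D(V_{n,X'}\|P_X)\\&\ge D(V_{n,XZ}\|P_{XZ})+I_{V_n}(X';Z).\end{aligned}$$
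Thus $D(V_{n,XZ}\|P_{XZ})$ and $D(V_{n,XZ}\|P_{XZ})+I_{V_n}(X';Z)-R$ are both at most $t_n$. The larger of the two is $F(V_n)$, so
$$F(V_n)\le t_n,\qquad\text{that is,}\qquad p_n\le4e^{-nF(V_n)}.\tag{11}$$

*3) The limit.* On $\mathcal E$ we have $q(\mathbf X',\mathbf Z)\ge q(\mathbf X_1,\mathbf Z)$ and $\mathbf X_1,\mathbf X'\in S_n$. Averaging shows that $V_n$ satisfies the inequality in (2), and that its $X$- and $X'$-marginals lie within $\sqrt{2/n}$ of $P_X$. Hence every limit point of $(V_n)$ belongs to $\mathcal V$. Take a subsequence along which $t_n$ tends to its lower limit and $V_n$ converges to some $V$. By (11) and the lower semicontinuity of $F$,
$$\liminf_{n\to\infty}-\frac1n\log p_n=\liminf_{n\to\infty}t_n\ge F(V)\ge E_{LM}(R,P_{XZ}).\tag{12}$$
Since $M>e^{nR}$, the exponent $E_{LM}(R,P_{XZ})$ is achievable at rate $R$. If $0<R<R_{LM}(P_{XZ})$, this exponent is positive by (6), so $p_n\to0$ and $R$ is achievable. Taking suprema over $P_X$ and $P_{Z|Y}$ gives (7) and (8). $\blacksquare$

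Note that (12) gives a lower limit and holds with $\delta=0$, which is slightly more than Definition 2 requires.

Theorem 1 does not ask for constant-composition codes, but the same argument provides them. The set $S_n$ is a union of at most $(n+1)^{|\mathcal X|}$ type classes, so one of these has probability at least $\frac12(n+1)^{-|\mathcal X|}$. Using that class in place of $S_n$ turns the constants $2$ and $4$ in (9)–(11) into polynomials in $n$, and (12) is unchanged.

### C. Comparison with Earlier Proofs

The random-coding proof by types [4] fixes the transmitted and received words and truncates the union bound at one. It splits the pairwise error event by the joint type of $(\mathbf x',\mathbf z)$, and the outer expectation by the joint type of $(\mathbf x,\mathbf z)$. It then needs an exponential estimate for each kind of class, a lower bound on the size of the input type class, and the polynomial bound on the number of types. Here Lemma 1 replaces both decompositions and all of these estimates, since only one distribution $V_n$ is considered at each blocklength. Step 3 does the job of the usual continuity argument (cf. [4, Appendix A.1]).

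The dual proof [5, Section III] also starts from the truncated union bound. It introduces a Chernoff parameter, Gallager's parameter $\rho$, and auxiliary costs with their multipliers. Its result is a supremum over these parameters, and a separate strong duality theorem [5, Theorem 3] is needed to reach (4). The proof above has no parameters to optimize and arrives at (4) directly.

## IV. An Optimal Pre-Processing Function for the LM Rate and Exponent

This section shows that the two bounds of Theorem 1 can be evaluated over the finitely many maps $f:\mathcal Y\to\mathcal Y$. The statement for the rate is [1, Theorem 3].

**Theorem 2.** *Under the assumptions of Theorem 1, fix $P_X$ and $R\ge0$. Each of $E_{LM}(R,P_{XZ})$ and $R_{LM}(P_{XZ})$ is maximized over $P_{Z|Y}$ by a deterministic function, not necessarily the same one. Consequently, $E^{pre}_{LM,q}(R,W)$ and $R^{pre}_{LM,q}(W)$ are unchanged when only deterministic functions are allowed.*

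The proof applies the convexity argument of [1, Appendix A] to the exponent, and then obtains the rate from (6) (see Appendix A below).

## V. Conclusion

For finite alphabets and a real-valued additive metric, the rate and exponent bounds of [1, Theorem 2] both follow from inequality (11). That inequality comes from conditioning a random code on the error event and applying Jensen's inequality twice. Deterministic pre-processing suffices to maximize either bound. This paper does not address the question, left open in [1], of whether a deterministic symbolwise function always attains $C_q^{pre}(W)$ itself.

## Appendix

### A. Proof of Theorem 2

Given $P_{Z|Y}$, choose a random map $f$ by drawing the values $f(y)\sim P_{Z|Y}(\cdot|y)$ independently. Let $\lambda_f$ be the probability of $f$, and let $P^f_{XZ}$ be the distribution (1) for $f$. Then $P_{XZ}=\sum_f\lambda_fP^f_{XZ}$.

Let $V^f$ attain (4) for $P^f_{XZ}$. The set $\mathcal V$ is convex and does not depend on the pre-processing, so it contains $V=\sum_f\lambda_fV^f$. Divergence is jointly convex. The map $V\mapsto I_V(X';Z)$ is convex on $\mathcal V$ because $V_{X'}$ is fixed, and $|\cdot|_+$ is convex and nondecreasing. Therefore
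$$E_{LM}(R,P_{XZ})\le F(V)\le\sum_f\lambda_fE_{LM}(R,P^f_{XZ})\le\max_fE_{LM}(R,P^f_{XZ})\tag{13}$$
for every $R\ge0$, which proves the claim for the exponent.

Now take $R=\max_fR_{LM}(P^f_{XZ})$. By (6) the right side of (13) is zero, and hence so is the left side. Using (6) again gives $R_{LM}(P_{XZ})\le\max_fR_{LM}(P^f_{XZ})$. The last assertion of the theorem follows by taking suprema over $P_X$. $\blacksquare$
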